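# The limits of two-ended algorithms for bin covering

Claude

*Autonomous unpublished manuscript*

### Abstract

We study bin covering algorithms which, like the Simple heuristic of Csirik, Frenk, Labbé and Zhang, always pack the largest or the smallest remaining item. Let all sizes be below $1/k$. A deterministic algorithm that sees only the two ends of the list cannot beat the asymptotic ratio $\frac{k+1}{k+2}$ of Simple, however many bins it keeps open. If it sees the whole list and keeps a bounded number of bins open, the best ratio is exactly $3/4$ for $k=1$ and exactly $\frac{(k+1)(4k+1)}{4k(k+2)}$ for $k\ge100$.

## 1 Introduction

An instance of *bin covering* is a list
$$L=(a_1,a_2,\dots,a_n)$$
of items with sizes in $(0,1)$. The aim is to *fill* as many bins as possible, where a bin is filled if its items have total size at least 1. We identify an item with its size, write $s(S)$ for the total size of a set $S$, and assume $a_1\ge\dots\ge a_n$. We call $L$ a *$k$-list* if $a_1<1/k$, so every list is a 1-list.

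Let $OPT(L)$ be the optimal number of filled bins and $A(L)$ the number filled by algorithm $A$. The *asymptotic ratio* of $A$ on $k$-lists is
$$R_A^k:=\liminf_{N\to\infty}\ \inf\{A(L)/N \mid L \text{ is a $k$-list},\ OPT(L)=N\}.$$

Csirik, Frenk, Labbé and Zhang [2] obtained the ratio $2/3$ by working from the two ends of the list, and $3/4$ by using three sublists. Their question whether $3/4$ can be exceeded was answered by approximation schemes based on linear programming [3, 6]. These schemes do not tell us how much the simple method itself can give, and that is our subject.

An algorithm is *two-ended* if each item it packs is the first or the last of the remaining list. We consider two classes of deterministic two-ended algorithms, with no limit on running time.

- A *max-min* algorithm knows only the items already packed and the $h$ first and $h$ last remaining items, for a fixed $h$. It is not told $n$. It may keep any number of bins open.
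- A *bounded space* algorithm knows the whole list, but keeps at most $B$ bins open, for a fixed $B$. (Without this bound it could produce any packing.)

For max-min algorithms we show that the best ratio is $\frac{k+1}{k+2}$ for every $k$ (Theorem 4). Thus the first heuristic of [2] is optimal in this class.

Let $\rho_k$ be the supremum of $R^k_A$ over the bounded space two-ended algorithms. We prove
$$\rho_1=\frac34,\qquad\qquad \rho_k=r_k:=1-\frac{3k-1}{4k(k+2)}=\frac{(k+1)(4k+1)}{4k(k+2)}\quad(k\ge100)$$
(Theorems 8 and 10). The first value is attained by taking the better of two max-min runs. So one bit of information about the list raises the ratio from $2/3$ to $3/4$, and in bounded space further information gives nothing. For $2\le k\le99$ we obtain only bounds.

## 2 Preliminary results

**Dual Next Fit** ($DNF$) adds items to one bin until it is filled and then opens the next [1]. The heuristic **Simple** ($SI$) of [2] repeats two steps.

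1. Open a bin and add items from the front, as long as the next one would not fill it.
2. *Top up* the bin, that is, add items from the back until it is filled.

The amount missing after step 1 is the *gap* of the bin. Clearly $SI$ is a max-min algorithm with $h=1$ and one open bin. It has also been adapted to fair division [5]. The heuristic **Improved Simple** ($ISI$) splits the list at $1/2$ and $1/3$ and draws on all three parts. The following is proved in [2].

**Lemma 1** $R^1_{SI}=2/3$ *and* $R^1_{ISI}=3/4$.

Theorem 6 of [2] states, with the proof only indicated, that $SI$ has ratio at least $\frac{k+1}{k+2}$ when all sizes are *at most* $1/k$. The inequality on the sizes must be strict. For $k\ge2$, take $k$ items $1/k$, then $kN$ items $1/k-\varepsilon$ and $N$ items $k\varepsilon$, with $\varepsilon$ very small. The first bin absorbs all items $k\varepsilon$, and the ratio tends to $k/(k+1)$. We prove the corrected statement in Lemma 3.

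The closest earlier work is by Fujiwara, Atsumi and Yamamoto [4], who introduced max-min algorithms (with $h=1$) for classical bin packing. There the best ratio with one open bin is known to lie between $5/4$ and $3/2$, and with any number of open bins it is at least $16/15$. We borrow two ideas from their examples: hiding items behind the two ends, and interrupting the algorithm in order to rebuild the list. From [2] we take the classes of $ISI$ and the idea of charging the last item of a bin separately.

A *cover* is a set of items of total size at least 1. The *excess* of a filled bin is its total size minus 1. For a function $w$ on items, $w(S)$ is its sum over $S$. Constants in $O(\cdot)$ depend only on $k$. We use two standard tools.

**Lemma 2** *(a) If $w\ge0$ and every cover has weight at least $W$, then $W\cdot OPT(L)\le w(L)$.*

*(b) Take several packings of $L$, with coefficients $\alpha_i\ge0$ of sum 1. Suppose that every item, outside a set of size $O(1)$, lies in filled bins whose excesses $e_i$ satisfy $\sum\alpha_ie_i\le\tau$. Then one of the packings fills at least $OPT(L)/(1+\tau)-O(1)$ bins.*

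**Proof.** Part (a) is clear. For (b), packing $i$ fills at least $\sum_x x/(1+e_i(x))$ bins. Use the convexity of $1/(1+e)$ and $s(L)\ge OPT(L)$. □

## 3 Algorithms that see only the ends

**Lemma 3** *For all $k$-lists, $SI(L)\ge\frac{k+1}{k+2}OPT(L)-O(1)$.*

**Proof.** Let $Y$ consist of the items of size at least $\frac1{k+1}$, and $Z$ of the others. While more than $k$ items of $Y$ remain, $SI$ starts each bin with exactly $k$ of them, and the gaps are nondecreasing. If $Z$ suffices to top up all these bins, every excess is below $\frac1{k+1}$ and Lemma 2(b) applies.

Otherwise let $g$ be the gap of the first bin for which $Z$ does not suffice. The $Y$-items in earlier bins are at least $(1-g)/k$. Those in later bins are at most $(1-g)/k$ and go $k+1$ to a bin. Put $g_0=1/(k+1)^2$. If $g\ge g_0$, the later bins also have excess at most $\frac1{k+1}$, and we are done.

For $g<g_0$, put $\kappa=g_0/g$ and $\ell(x)=\frac1k+\kappa(x-\frac1k)$. Give an item $x<g$ the weight $\kappa x$, and any other item the weight $\max\{\ell(x),\frac1{k+1}\}$. A cover $S$ with more than $k$ items of the second kind has weight at least 1. If it has $c\le k$ of them, its weight is at least $\frac ck+\kappa(s(S)-\frac ck)\ge1$.

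In an earlier bin with gap $\gamma$, the $Y$-items weigh $1-\kappa\gamma$, the last item weighs at most $\frac1{k+1}$, and the others weigh at most $\kappa\gamma$. A later bin weighs at most $(k+1)(1-g_0)/k=\frac{k+2}{k+1}$. The remaining items weigh $O(1)$, so Lemma 2(a) applies. □

No other max-min algorithm does better.

**Theorem 4** *For every $k\ge1$, every max-min algorithm $A$ has $R^k_A\le\frac{k+1}{k+2}=R^k_{SI}$.*

**Proof.** Fix $0<\eta<\frac1{k+1}$ and a positive integer $K$. Let $N$ be a large multiple of $k2^K$, and put
$$E=N^2,\qquad a=\frac{1-\eta}k,\qquad \varepsilon=\frac{\eta}{2E}.$$
Run $A$ on a list with very many items $a$ and very many items $\varepsilon$. Interrupt it once it has packed $N$ items $a$ or $E$ items $\varepsilon$. Up to this moment it acts in the same way on every list that begins with $N+h$ items $a$ and ends with $E+h$ items $\varepsilon$. Note that $(E+h)\varepsilon<\eta$.

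*Case 1: $N$ items $a$ have been packed.* Let $fN$ of them lie in bins with more than $k$ items $a$.

Let $L_1$ consist of $N+h$ items $a$ and $E+h$ items $\varepsilon$. Here a filled bin needs $k+1$ items $a$, so
$$A(L_1)\le \frac{fN}{k+1}+h,\qquad OPT(L_1)\ge\Big\lfloor \frac N{k+1}\Big\rfloor .$$
Let $L_2$ consist of $N+h$ items $a$ and $2EN/k$ items $\varepsilon$. Bounding the other bins by the total size available to them, we get
$$A(L_2)\le\frac{fN}{k+1}+\frac{(1-f)N+\eta N}{k}+h,\qquad OPT(L_2)\ge \frac Nk .$$
One of the two ratios is therefore at most
$$\min\Big\{f,\ 1-\frac f{k+1}\Big\}+\eta+o(1)\le\frac{k+1}{k+2}+\eta+o(1).$$

*Case 2: $E$ items $\varepsilon$ have been packed.* Let $n_i$ bins hold at least $2^i$ of them. Since $\sum_{i\ge0}2^in_i\le2E$, some $i<K$ has $n_i\le2M/K$, where $M=E/2^i$.

Let $L_3$ consist of $N+h$ items $a$, then $(k+1)M$ items $b=(1-2^i\varepsilon)/(k+1)$, and $E+h$ items $\varepsilon$. Then $OPT(L_3)\ge M$. A filled bin without an item $a$ needs at least $k+1$ items $b$. If it has exactly $k+1$, it also needs $2^i$ items $\varepsilon$. Hence
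$$A(L_3)\le N+h+\frac{(k+1)M+n_i+h}{k+2}.$$
As $N=o(M)$, the ratio is at most $\frac{k+1}{k+2}+\frac2K+o(1)$.

Let $N\to\infty$, and then $\eta\to0$ and $K\to\infty$. Lemma 3 gives the equality for $SI$. □

## 4 A new simple algorithm

The heuristic **Double Simple** ($DSI$) is defined as follows.

1. For $c=2/3$ and for $c=1$, run this variant $SI_c$ of $SI$. If the first remaining item lies in $[1/2,c)$ when a bin is opened, fill that bin from the front only. Otherwise fill it as $SI$ does.
2. Output the better of the two packings.

It is two-ended, uses one open bin, and takes linear time after sorting. For the analysis we divide $L$ into
$$X:\ [\tfrac23,1),\qquad X':\ [\tfrac12,\tfrac23),\qquad Y:\ [\tfrac13,\tfrac12),\qquad Z:\ (0,\tfrac13).$$

For $p\in\{\frac18,\frac16\}$, let $f_p$ be the piecewise linear function through $(0,0)$, $(\frac16,p)$ and $(\frac13,\frac14)$. It is concave, and $3t/4=f_{1/8}(t)\le f_{1/6}(t)\le t$.

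A *$p$-price* is a continuous nondecreasing function $\varphi$ on $[0,\frac13]$ such that $\varphi(0)=0$, the quotient $\varphi(t)/t$ is nonincreasing, and $\varphi=f_p$ on $[\frac16,\frac13]$. It satisfies $\varphi\ge f_p$, and
$$\varphi(S)\ge\varphi(t)\qquad\text{if } S\subseteq Z,\ s(S)\ge t,\ t\le\tfrac13. \tag{1}$$
The next lemma says that, for a suitable price, topping up pays at most twice what is necessary.

**Lemma 5** *Let bins with gaps $\gamma_1\le\dots\le\gamma_m\le\frac13$ be topped up in turn with the smallest remaining items of $Z$. Let $Z_i$ be the block of items added to bin $i$, and $R$ the set of unused items of $Z$.*

*(a) There is a $p$-price with $\varphi=f_p$ on $R$ and*
$$\sum_i\varphi(Z_i)\le2\sum_i\varphi(\gamma_i)+\tfrac14. \tag{2}$$

*(b) If $s(R)<g$ and $\gamma_m\le g\le\frac13$, there is a $p$-price with (2), $\varphi(g)\ge p$ and $\varphi(R)\le\frac13$.*

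**Proof.** Let $F$ be the union of the intervals $[\gamma_i,z]$ over the blocks $Z_i=\{z\}$ with a single item. For (b), add $[g,\frac13]$ to $F$. Working down from $\varphi(\frac16)=p$, define $\varphi$ on $(0,\frac16]$ to be constant on each component of $F$ and proportional to $t$ on each interval outside $F$. Together with $\varphi(0)=0$ and $\varphi=f_p$ on $[\frac16,\frac13]$, this gives a $p$-price.

Let $Z_i=\{z\}$. If $z\le\frac16$, then $\varphi(z)=\varphi(\gamma_i)$. Otherwise $\varphi(z)\le\frac14\le2p\le2\varphi(\gamma_i)$.

Now let $Z_i$ have several items, with first item $z$ and last item $z'$. The items of $Z_i\setminus\{z'\}$ have total size below $\gamma_i$. The interval $(z,\gamma_i)$ misses $F$, because intervals from earlier blocks end at or below $z$, and all others start at or above $\gamma_i$. We claim that
$$\varphi(z)+\varphi(Z_i\setminus\{z'\})\le2\varphi(\gamma_i).$$

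- If $\gamma_i\le\frac16$, this holds because $\varphi$ is proportional to $t$ on $[z,\gamma_i]$.
- If $z\ge\frac16$, the block has only two items, and the claim follows from $z<\gamma_i$.
- If $z<\frac16<\gamma_i$, then $\varphi=f_p$ on $[z,\gamma_i]$. The left side is at most $p+6p\gamma_i\le2f_p(\gamma_i)$.

Thus $\varphi(Z_i)\le2\varphi(\gamma_i)+\varphi(z')-\varphi(z)$. The intervals $[z,z']$ of different blocks do not overlap, so the last differences sum to at most $\frac14$. This proves (2).

In (a), no point of $F$ lies above an item of $R$, so $\varphi=f_p$ on $R$. In (b), clearly $\varphi(g)\ge p$, and $F$ misses $(\min R,g)$. On $R$ we therefore have $\varphi(z)=pz/g$ if $g\le\frac16$, and $\varphi(z)\le z$ otherwise. Hence $\varphi(R)\le\frac13$. □

**Lemma 6** *For all lists, $DSI(L)\ge\frac34OPT(L)-O(1)$.*

**Proof.** In either run, call a bin *regular* if step 1 of $SI$ starts it with just one item of $X$ or just two items of $Y$. Apart from $O(1)$ bins, every other bin holds two items of $X\cup X'$ taken from the front, or only items of $Z$. Until the last regular bin, items of $Z$ go only to regular bins. The first regular bin that the rest of $Z$ cannot fill, if there is one, is called *critical*, and $g$ denotes its gap.

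We distinguish four cases for the run $SI_{2/3}$.

A) *There is no critical bin, or it starts with two $Y$-items and $g>\frac16$.* All but $O(1)$ bins are closed by a $Z$-item, or hold two $X'$-items, or hold three items below $\frac5{12}$. Their excess is below $\frac13$, and Lemma 2(b) applies.

B) *The critical bin starts with an $X$-item, and no $Y$-item is left when $X$ is used up.* Put $\pi(t)=\frac13\min\{1,t/g\}$. Use the weight $1-\pi(1-x)$ on $X$, $\frac23$ on $X'\cup Y$, and $\pi(z)\ge z$ on $Z$.

Items of $Z$ with total size at least $t$ weigh at least $\pi(t)$, so every cover weighs at least 1. A bin before the critical one, with gap $\gamma$, weighs at most $(1-\pi(\gamma))+\pi(\gamma)+\frac13$. A later filled bin holds two items of weight $\frac23$. The remaining items weigh $O(1)$, and Lemma 2(a) applies.

C) *The critical bin starts with an $X$-item, and some $Y$-item is left when $X$ is used up.*

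D) *The critical bin starts with two $Y$-items and $g\le\frac16$.*

In cases C and D we need both runs. Apply Lemma 5 with $p=\frac16$ to the $X$-bins of $SI_{2/3}$ that were filled from $Z$, using part (b) in case C and part (a) in case D. Call the price $\varphi_1$. Define
$$w_1=1-2\varphi_1(1-x)\ \text{ on } X,\qquad \tfrac12\ \text{ on } X',\qquad \tfrac13\ \text{ on } Y,\qquad \varphi_1(z)\ \text{ on } Z.$$

By (2), the total weight of those $X$-bins is at most their number plus $\frac14$. In case C the $X$-items after the critical bin weigh at most $\frac23$, and each is packed with one $Y$-item. In case D the other $Z$-items have $\varphi_1(z)\le z$. A block that tops up a pair with gap at most $\frac16$ has size at most $\frac13$, unless it contains items on both sides of $\frac16$, which happens at most once. Bins with two $X'$-items or three $Y$-items weigh 1. Hence
$$w_1(L)\le SI_{2/3}(L)+O(1). \tag{3}$$

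Next apply Lemma 5 to the regular bins of $SI_1$ that were filled from $Z$. These all start with two $Y$-items. Use $p=\frac16$ and part (b) if this run has a critical bin, and $p=\frac18$ and part (a) if not. Call the price $\varphi_2$. Define
$$w_2=\tfrac12\ \text{ on } X\cup X',\qquad \tfrac12-\varphi_2(1-2y)\ \text{ on } Y,\qquad \varphi_2(z)\ \text{ on } Z.$$

Each item $y$ of a pair has $1-2y$ at least the gap of the preceding pair. So by (2), the total weight of these regular bins is at most their number plus $O(1)$. After a critical bin, the $Y$-items weigh at most $\frac13$ and go three to a bin. Without one, the remaining $Z$-items weigh $3z/4$ and fill bins with excess below $\frac13$. Hence
$$w_2(L)\le SI_1(L)+O(1). \tag{4}$$

Now let
$$\beta=\min_{0\le t\le1/6}\frac{1-4\varphi_1(t)}{1-4\varphi_2(t)},$$
and let the minimum be attained at $t^*$. Then $\frac13\le\beta\le1$. On $[\frac16,\frac13]$, numerator and denominator are both constant multiples of $1-3t$. Therefore
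$$\tfrac14-\varphi_1(t)\ge\beta\big(\tfrac14-\varphi_2(t)\big)\quad\text{on }[0,\tfrac13],\ \text{ with equality at } t^*. \tag{5}$$
By (3), (4) and Lemma 2(a), it remains to show that every cover $S$ satisfies
$$\big(w_1(S)-\tfrac34\big)+\beta\big(w_2(S)-\tfrac34\big)\ge0. \tag{6}$$

Both weights are at least $\frac12$ on $X\cup X'$, at least $\frac14$ on $Y$, and at least $3z/4$ on $Z$. So both brackets in (6) are nonnegative if the part of $S$ outside $Z$

- is empty or is a single $X'$-item,
- contains an item of $X\cup X'$ and one further item, or
- contains three $Y$-items.

Three possibilities remain for this part.

i) *One $X$-item, with gap $\gamma$.* By (1), $w_1(S)\ge1-\varphi_1(\gamma)$ and $w_2(S)\ge\frac12+\varphi_2(\gamma)$. Now (6) follows from (5).

ii) *One $Y$-item $\frac12-d$.* The $Z$-items have total size at least $\frac12+d$, and each is below $\frac13$. By concavity, their $f_p$-values sum to at least $f_p(\frac13)+f_p(\frac16+d)$. Since $2d\le\frac16+d$,
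$$w_1(S)\ge\tfrac13+\tfrac14+\tfrac16=\tfrac34,\qquad w_2(S)\ge\tfrac12-\varphi_2(2d)+\tfrac14+\varphi_2(\tfrac16+d)\ge\tfrac34 .$$

iii) *Two $Y$-items $\frac12-d$ and $\frac12-d'$, with $d\le d'$.* Put $t=2d'$. The gap $d+d'$ is at least $2d$ and at least $t/2$. By (1), $w_1(S)\ge\frac23+\varphi_1(t)/2$ and $w_2(S)\ge1-\varphi_2(t)$. So we need
$$\tfrac12\varphi_1(t)+\beta\big(\tfrac14-\varphi_2(t)\big)\ge\tfrac1{12},$$
in which both terms are nonnegative. If $t\ge\frac16$, the first term suffices. If $t\le t^*$, the second is at least $\frac14-\varphi_1(t^*)\ge\frac1{12}$, by (5). If $t^*<t<\frac16$, then (5) gives $\varphi_1(t)\ge\varphi_1(t^*)\ge(1-\beta)/4$. The left side is then at least $(1-\beta)/8+\beta/12\ge\frac1{12}$. □

We now give the lists that limit all bounded space two-ended algorithms. They will be used again in Section 5.

**Lemma 7** *Let $j\ge1$ be an integer and $\alpha\in[0,1]$ rational, with $\alpha=0$ if $j=1$. For arbitrarily large $N$ there is a list with $OPT=N$ on which every two-ended packing with at most $B$ open bins fills at most*
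$$\frac{N}{j+1}\Big(j+\max\Big\{\frac\alpha2,\ \frac\alpha j+\frac{1-\alpha}2\Big\}\Big)+2B$$
*bins. It is a $j$-list if $\alpha=0$, and a $(j-1)$-list otherwise.*

**Proof.** Let $N\ge2$ with $\alpha N$ integral. Put $\delta=1/(j^2(N+j))$ and $\varepsilon=\delta/(N+1)$. The list is
$$\big(\underbrace{u,\dots,u}_{\alpha N},\ \underbrace{y,\dots,y}_{(j-\alpha)N},\ \underbrace{z,\dots,z}_{(1-\alpha)N},\ \underbrace{\varepsilon,\dots,\varepsilon}_{N}\big),$$
where
$$u=\tfrac1j+(j-1)\delta-\varepsilon,\qquad y=\tfrac1j-\delta,\qquad z=j\delta-\varepsilon .$$
It splits into $\alpha N$ bins holding $u$, $\varepsilon$ and $j-1$ items $y$, and $(1-\alpha)N$ bins holding $z$, $\varepsilon$ and $j$ items $y$. Each has total size exactly 1, so $OPT=N$.

Call the items $u$ and $y$ *large*. By the choice of $\delta$, any $j-1$ large items together with all items $z$ and $\varepsilon$ do not fill a bin. Call a filled bin *tight* if it has exactly $j$ large items. With $t$ tight bins, at most $(jN+t)/(j+1)$ bins are filled. Since $u-y=z=j\delta-\varepsilon$ and $N\varepsilon<\delta$, a tight bin contains either two items of the kinds $u,z$, or one such item and an $\varepsilon$.

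Consider the moment when the first $y$ is packed, and set aside the at most $B$ bins that are open then. A tight bin closed earlier contains $j$ items $u$.

If this $y$ comes from the back, all items $z$ and $\varepsilon$ are gone. Every later tight bin then needs two items $u$, and $t\le\alpha N/2+B$.

If it comes from the front, all items $u$ are gone. A later tight bin contains items $y$, and either two items $z$ or both a $z$ and an $\varepsilon$. When the first $z$ is packed, either all items $y$ or all items $\varepsilon$ are gone. So every bin containing $y$, $z$ and $\varepsilon$ is open at that moment. Hence $t\le\alpha N/j+(1-\alpha)N/2+2B$. □

**Theorem 8** $\rho_1=R^1_{DSI}=3/4$. *Moreover, $\rho_k\le\frac{2k+1}{2k+2}$ for all $k$.*

**Proof.** Apply Lemma 7 with $j=k$ and $\alpha=0$, and use Lemma 6. □

For $j=1$ the bound needs only that the items $\varepsilon$ are packed before the items $z$. It therefore holds for every bounded space algorithm that takes the items below some fixed size in nondecreasing order. In particular, giving $ISI$ more sublists for its large items cannot raise its ratio.

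## 5 Small items

For small items, Lemma 7 gives a stronger bound with $\alpha>0$. The items $u$ and $z$ can both repair a bin, but a two-ended packing has to give up one of the two kinds. We show that for large $k$ this is the worst that can happen.

In this section $k\ge100$ and $r=r_k$. We put
$$\tau=\frac1r-1=\frac{3k-1}{(k+1)(4k+1)},\qquad\text{so that}\qquad 0.738<k\tau<0.75 .$$

The *class* $C_i$ consists of the items in $[\frac1{i+1},\frac1i)$. To *discard* items is to put them into a bin that we close and do not count. Each packing below discards total size $O(1)$.

A stretch of the list is packed *plainly*, from either end, as follows. Each class $C_i$ with $i<2k$ is packed separately, $i+1$ items to a bin, so the excess is below $1/i$. The items below $\frac1{2k}$ are packed by $DNF$, so the excess is below $\frac1{2k}$. Remainders are discarded.

The procedure **Mix**$(i)$, for $k\le i<2k$, is applied when no item above $C_i$ is left. In it, an item is *small* if it is below $\frac1{2i+2}$.

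**Phase 1.** While at least $i$ items of $C_i$ remain, and the remaining small items can fill the gap left by the first $i$ of them, put these $i$ items into a bin and top it up. If the phase ends for lack of small items, discard the small items that are left.

**Phase 2.** While more than $i$ items of $C_i$ and more than $i$ items below $C_i$ remain, fill a bin with the last $t$ and the first $i+1-t$ items, where $t$ is as large as possible.

In Phase 1 the excess is below $\frac1{2i+2}$. In Phase 2 we have $t\le i$, and exchanging one more item would leave the bin unfilled. The excess is therefore below $\frac1i-b$, where $b$ is the next item at the back, which is not small. So the excess $e$ of any bin of Mix$(i)$ satisfies
$$ke\le0.505,\qquad ke\le1-kz\ \text{ for each of its items $z$ taken from the back}. \tag{7}$$

**Lemma 9** *For $k\ge100$, every $k$-list has a two-ended packing with one open bin that fills at least $r_k\,OPT(L)-O(1)$ bins.*

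**Proof.** We construct several packings and denote each, and its number of filled bins, by the same letter.

*The packing $G$.* Apply Mix$(k)$, Mix$(k+1),\dots$ in turn. If at most $i$ items of $C_i$ remain after Mix$(i)$, discard them and continue. If we pass Mix$(2k-1)$, pack the rest plainly. All excesses are then below $\tau$, and we are done by Lemma 2(b).

Otherwise we stop at some $j$ with more than $j$ items of $C_j$ left, and at most $j$ other items. Pack the former plainly and discard the latter. If $1/j\le\tau$, we are done again. So assume $j\tau<1$, which gives $j<1.36k$.

Let $Y=C_j$, and let $U$ and $Z$ be the sets of items above and below $Y$. Put
$$W=(j+1)r,\qquad\theta=W-j=r(1-j\tau).$$
Direct calculation gives $0<\theta<0.26$. It also gives $\theta=\frac{j}{4(j-1)}$ for $j=k+1$, and $\theta<\frac14$ for $j\ge k+2$.

The *deficiency* of $y\in Y$ is $d(y)=\frac1j-y$. Call $y$ *heavy* if $y>1/W$, that is, if $j\,d(y)<\theta/W$. A bin with $j+1$ items of $Y$, none of them heavy, has excess at most $\tau$.

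*The packing $T$.* Pack $U$ plainly, apply Mix$(j)$, and pack the rest plainly. We say that $T$ *clears* if at most $j$ heavy items remain after Mix$(j)$.

*The packings $P_m$.* Let $H$ be the number of heavy items and $0\le m\le H$.

1. Keep $U$ and the $m$ largest items of $Y$. Pack all other items plainly from the back.
2. While at least $j$ items of $U$ and at least $j$ kept items of $Y$ remain, fill a bin with the first $t$ and the last $j-t$ items, where $t$ is as small as possible.
3. Pack the rest plainly.

In step 2 we have $1\le t\le j$, and the excess is below $\frac1k-\frac1{j+1}<\frac{0.27}k$. We say that $P_m$ *clears* if fewer than $j$ kept items of $Y$ remain after step 2. If it does not clear, fewer than $j$ items of $U$ remain.

*Case 1: $T$ or $P_H$ clears.* We ignore items of total size $O(1)$. In all three packings, the items of $Y$ that are not heavy lie in bins with excess at most $\tau$. For the other items, (7) and the preceding remarks give these bounds on $k$ times the excess.

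| packing | $U$ | heavy items | $z\in Z$ |
|---|---|---|---|
| $G$ | 0.505 | 1 | $\min\{0.505,\ 1-kz\}$ |
| $T$, if it clears | 1 | 0.505 | $\max\{0.505,\ kz+0.01\}$ |
| $P_H$, if it clears | 1 | 0.27 | $\max\{0.505,\ kz+0.01\}$ |
| $P_H$, if it does not | 0.27 | 1 | $\max\{0.505,\ kz+0.01\}$ |

If $P_H$ clears, give $G$ and $P_H$ the coefficients $0.6$ and $0.4$. The three averages are at most $0.708$.

Otherwise give $G$, $T$ and $P_H$ the coefficients $0.27$, $0.55$ and $0.18$. The first two averages are at most $0.735$. The third is at most $0.505$ if $kz\le0.495$, and otherwise at most $0.27(1-kz)+0.73(kz+0.01)\le0.7373$.

All these numbers are below $k\tau$, so Lemma 2(b) applies.

*Case 2: neither $T$ nor $P_H$ clears.* Since $P_0$ clears, there is an $m$ such that $P_{m-1}$ clears and $P_m$ does not. Let $T$ fill $n_T$ bins in Phase 1, and let $Z_1$ be the set of items of $Z$ that are not small for Mix$(j)$. Counting items per bin gives
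$$(j+1)T\ge|U|+|Y|+\frac{|U|}j+n_T+|Z_1|-O(1),$$
$$(j+1)P_{m-1}\ge|U|+|Y|+\frac{|U|+m}j+j\,s(Z)-O(1).$$
The last term uses that $Z$ is packed with excess at most $\frac1{j+1}$, and that $(j+1)^2/(j+2)\ge j$.

We now construct weights. Let $D(i)$ be the total deficiency of the $i$ largest items of $Y$.

*A threshold from $T$.* Consider the blocks of small items used in Phase 1. Regard the discarded small items as one more block, whose gap is that of the next $j$ items of $Y$. As $T$ does not clear, all these gaps are below $\theta/W<\frac1{2j+2}$.

Let block number $n_1$ be the last one that contains an item smaller than its gap, and write this gap as $j\delta_T$. If there is no such block, let $n_1=0$, and take $\delta_T>0$ so small that $j\delta_T$ is below all sizes and deficiencies.

Let $Z^*$ consist of the items of $Z$ of size at least $j\delta_T$. The blocks after number $n_1$ contain only single items of $Z^*$. The first $n_1$ blocks contain at most one item of $Z^*$. Charging the last item of each block separately, we obtain
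$$n_1+|Z^*|\le n_T+|Z_1|+O(1),\qquad s(Z\setminus Z^*)\le D(jn_1)+n_1j\delta_T. \tag{8}$$

*A threshold from $P_m$.* Consider the first bin of step 2 with $t\ge2$. Let $U^*$ consist of the $U$-items packed before it. When this bin is opened, let $m'$ kept items of $Y$ remain, and let $\delta_P$ be their largest deficiency. If there is no such bin, put $U^*=U$ and $m'=\delta_P=0$. Put $n_2=(|U\setminus U^*|+m')/j$. Each earlier bin of step 2 has one $U$-item and $j-1$ kept $Y$-items, so
$$|U^*|+n_2\le\frac{|U|+m}j+O(1).$$

Call $u-\frac1j$ the *surplus* of $u\in U$. As $t\ge2$ in the chosen bin, every item of $U\setminus U^*$ has surplus at most $(j-1)\delta_P$. In this bin and each later bin of step 2, $t$ is minimal. So the first $t-1$ surpluses sum to at most the deficiencies in the bin plus $\delta_P$. There are at most $n_2$ such bins, and fewer than $j$ items of $U$ are left over. Hence
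$$\sum_{u\in U\setminus U^*}\Big(u-\frac1j\Big)\le D(m')+n_2j\delta_P+O(\delta_P). \tag{9}$$

Put $\lambda=\max\{\frac12,2\theta\}$. The counts above show that $V:=(j+1)(\lambda T+(1-\lambda)P_{m-1})$ satisfies
$$V\ge|U|+|Y|+\lambda\Big(n_1+|Z^*|+\frac{|U|}j\Big)+(1-\lambda)\big(|U^*|+n_2+j\,s(Z)\big)-O(1). \tag{10}$$
It suffices to prove $W\cdot OPT(L)\le V+O(1)$.

*The weights.* Let $\delta=\max\{\delta_T,\delta_P\}$ and $g=j\delta$. Both thresholds come from heavy items, so $\kappa:=\theta/g\ge W$. Define
$$q(x)=\max\{0,\ x-\tfrac1j+\delta\}\ \text{ on } Y\cup(U\setminus U^*),\qquad q(z)=z\ \text{ on } Z\setminus Z^*.$$

If $\delta=\delta_T$, then $q(Y)\le jn_1\delta-D(jn_1)+g$ and $D(m')\le m'\delta$. If $\delta=\delta_P$, then $q(Y)=m'\delta-D(m')$ and $D(jn_1)\le jn_1\delta$. In both cases, (8) and (9) give
$$\sum q(x)\le2g(n_1+n_2)+O(g). \tag{11}$$

Put $\mu=W-\lambda(j+1)=(1-\lambda)j-(\lambda-\theta)$, which is positive. Define
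$$w=\begin{cases}3/2&\text{on }U^*,\\ 1+\kappa q(x)&\text{on }Y\cup(U\setminus U^*),\\ \lambda+\mu z&\text{on }Z^*,\\ \kappa z&\text{on }Z\setminus Z^*.\end{cases}$$
By (11),
$$w(L)\le|U|+|Y|+2\theta(n_1+n_2)+\tfrac12|U^*|+\lambda|Z^*|+\mu\,s(Z^*)+O(1). \tag{12}$$

We claim that every cover $S$ has $w(S)\ge W$. Let $S$ have $c$ items in $U\cup Y$. For $c>j$ the claim is clear, so let $c\le j$. Note that
$$w(x)\ge\tfrac Wj+\kappa\big(x-\tfrac1j\big)\ \text{ on } Y\cup(U\setminus U^*),\qquad w(z)\ge Wz\ \text{ on } Z.$$

Suppose first that $S$ contains some $u\in U^*$. Every $u\in U$ has
$$Wu+\theta<\frac{j+\theta}k+\theta\le1+0.262\,\frac jk+0.01<\frac32,$$
where we used $\theta\le1-j\tau$. The items of $Y$ weigh at least $1\ge Wy-\theta/j$, and all other items weigh at least $W$ times their size. Hence $w(S)\ge Ws(S)\ge W$.

Now let $S$ avoid $U^*$, and put $\sigma=s(S\cap Z^*)$ and $b=j-c$. If $\sigma\le b/j$, then
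$$w(S)\ge W\sigma+\frac{cW}j+\kappa\Big(1-\sigma-\frac cj\Big)\ge W.$$
If $\sigma>b/j$, then $S$ has at least $b+1$ items of $Z^*$, and
$$w(S)\ge c+(b+1)\lambda+\frac{\mu b}j=j+\lambda-(\lambda-\theta)\frac bj\ge W.$$
This proves the claim.

If $j\ge k+2$, then $2\theta\le\lambda=\frac12$. If $j=k$, then $U$ is empty and $n_2=0$. In both cases (10) and (12) give $w(L)\le V+O(1)$, and Lemma 2(a) finishes the proof.

*The case $j=k+1$.* Here $\lambda=2\theta=\frac j{2(j-1)}$, and we need a second weight $w'$. On $Y\cup Z$, define it like $w$ but with $\delta=\delta_T$, and then add $j\theta z/2$ for each $z\in Z$. On $U$, put $w'=1+\theta$. As in (11) and (12),
$$w'(L)\le|U|+|Y|+2\theta n_1+\theta|U|+\lambda|Z^*|+\mu\,s(Z^*)+\frac{j\theta}2s(Z)+O(1). \tag{13}$$

Covers that avoid $U$ have $w'(S)\ge W$ by the argument above. Let $S$ have $i\ge1$ items of $U$ and $c$ items of $U\cup Y$. If $c\ge j$, then $w'(S)\ge j+\theta$. Otherwise let $b=j-c\ge1$. Each surplus is below $\frac1{j(j-1)}$, so $s(S\cap Z)\ge\frac1j\big(b-\frac i{j-1}\big)$. Since $w'(z)\ge j(1+\theta/2)z$ and $\theta>\frac14$,
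$$w'(S)\ge c+i\theta+\Big(1+\frac\theta2\Big)\Big(b-\frac i{j-1}\Big)\ge j+\frac\theta2+\theta-\frac{1+\theta/2}{j-1}\ge W.$$

Thus every cover has weight at least $W$ under $(1-\frac2j)w+\frac2jw'$. We have
$$\big(1-\tfrac2j\big)2\theta=1-\lambda,\qquad\tfrac12\big(1-\tfrac2j\big)\le1-\lambda,\qquad\mu+\theta=(1-\lambda)j .$$
So by (10), (12) and (13), the total of this weight is at most $V+O(1)$. Lemma 2(a) completes the proof. □

The guarantee of Lemma 9 is matched by the lists of Lemma 7.

**Theorem 10** $\rho_k\le r_k$ *for all $k\ge2$, and $\rho_k=r_k$ for all $k\ge100$.*

**Proof.** In Lemma 7 take $j=k+1$ and $\alpha=\frac j{2(j-1)}$. Both terms of the maximum equal $\frac j{4(j-1)}$, so
$$\rho_k\le\frac1{j+1}\Big(j+\frac j{4(j-1)}\Big)=\frac{(k+1)(4k+1)}{4k(k+2)}=r_k .$$
Lemma 9 gives the reverse inequality for $k\ge100$. □

Thus, for $k\ge100$, a bounded space two-ended algorithm can reduce the loss $\frac1{k+2}$ of $SI$ by the factor $\frac{3k-1}{4k}$, and no further.

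## 6 Open question

For $2\le k\le99$ we know only that
$$\frac{k+1}{k+2}\le\rho_k\le\min\Big\{\frac{2k+1}{2k+2},\ r_k\Big\}.$$
Is the upper bound always the true value? In particular, is $\rho_2=5/6$?
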